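\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}

\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\bfseries A Short Complexity Proof for the Variable Smoothing Alternating Proximal Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the complexity theorem of Long, Zeng, Li, Dao and Peng for the variable smoothing alternating proximal gradient algorithm. After a shift by constants, the smoothed objectives form a decreasing sequence of majorants of the true objective. The stationarity residual at each iteration is then controlled by the drop of one bounded monotone sequence, and the pigeonhole principle finishes the proof. No regularity of the Moreau envelope is used. The result covers all the original parameters and rates, including the $\mathcal{O}(\varepsilon^{-3})$ bound. The original explicit estimate needs a small correction: we prove it for all large iteration counts, prove it for every iteration count with a factor $3/2$ on one term, and show by an example that it can fail without a correction.
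\end{abstract}

\section{Introduction}

This paper concerns the coupled composite problem
\begin{equation}\label{eq:P}
\min_{(x,y)\in\R^n\times\R^m}\cL(x,y)=f(x)+g(Ay)+H(x,y),
\end{equation}
in which $f:\R^n\to\R$ is convex, $g:\R^d\to\R$ is weakly convex and Lipschitz, $A:\R^m\to\R^d$ is linear, and $H$ is of class $C^1$.

For $A=I$, the standard method is the PALM algorithm of Bolte et al.\ \cite{BST}. A general $A$ can be handled by replacing $g$ with its Moreau envelope $g_\mu$ and letting $\mu$ decrease along the iterations. This was done by Bo\c{t} and Hendrich \cite{BH} for convex problems and by B\"ohm and Wright \cite{BW} for weakly convex ones; for later variants, see \cite{LX,LPV,N,SMW,ZMPT}. Long et al.\ \cite{LZLDP} combined the two ideas in their variable smoothing alternating proximal gradient (VsaPG) algorithm. Their main result \cite[Theorem~4.1]{LZLDP} concerns step sizes of order at least $k^{-\theta}$ and the schedule $\mu_k=\mu_1k^{-p}$, where $p=\min\{\theta,\frac{1-\theta}{2}\}$. It asserts that the stationarity residuals $R_j$ satisfy
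\begin{equation}\label{eq:claim}
\min_{1\le j\le k}R_j\le(\Theta+C\mu_1)k^{-p}
\end{equation}
with explicit constants $\Theta$ and $C$, recalled below.\footnote{We read the statement in accordance with its proof and with \cite[Lemma~3.2]{LZLDP}: $A$ is surjective, the unindexed $\mu$ in the definition of $\hat y^k$ is $\mu_k$, and the printed factor $L_{12}+L_{12}$ is $L_{12}+L_{22}$.}

The proof in \cite{LZLDP}, the only one we know, follows the scheme of \cite{BW}. It imports the Lipschitz continuity of $\nabla g_\mu$ and a comparison lemma for two envelopes. From these it derives a descent inequality with an error term, then a rate for the smoothed problems by means of a weighted sum, an integral comparison and a calculus lemma. Finally, it transfers that rate to \eqref{eq:P}.

We replace this chain with one inequality for the residual of \eqref{eq:P} itself,
\[
R_k\le C\mu_k+\sqrt{2M^{-1}k^{\theta}(V_k-V_{k+1})},
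\]
where $M>0$ is a constant and $(V_k)$ is nonincreasing and bounded below. It then suffices to pick a late index at which $V_k$ drops little. The only outside facts in the proof are the descent lemma and the basic properties of the proximal operator of a convex function. Even the weak convexity of $g$ plays no part in the rate (Remark~\ref{r:general}).

One correction to \eqref{eq:claim} is unavoidable. The last step in \cite{LZLDP} bounds the smoothing error at the best index $j\le k$ by $C\mu_k$, whereas the available bound is $C\mu_j$. Example~\ref{ex} shows that \eqref{eq:claim} can indeed be false. With the same $\Theta$ and $C$, we prove it for every $k$ with $\frac32C\mu_1$ in place of $C\mu_1$, and unchanged for all large $k$.

The ingredients of our argument have precedents. Majorizing the envelope by a quadratic underlies the methods of Liu et al.\ \cite{LPT} and Zhang et al.\ \cite{ZMPT}. Lemma~\ref{l:env}(i) is a form of the classical Lipschitz estimate in time for the Hopf--Lax formula \cite[Section~3.3.2]{E}; see \cite{Y} for its use in smoothing convex functions. The corrected point $\hat y^k$ and the restriction to late iterates are due to B\"ohm and Wright \cite[Sections~3.2 and 4.2]{BW}, who noticed the mismatch of indices in their setting and treated it with epochs; see also \cite[Corollary~5.5]{SMW}. The estimate for the $x$-step is the usual one for gradient mappings \cite{GLZ}. Both it and the Lipschitz bounds in Lemma~\ref{l:res} are also used in \cite{LZLDP}. Our contribution is the shorter route through these ideas, together with the corrected statement.

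Section~\ref{sec:pre} collects what we need about the envelope, and Section~\ref{sec:stat} introduces the residual and the assumptions. The theorem is proved in Section~\ref{sec:alg}. The counterexample is given in Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}

All spaces are Euclidean, and $\partial$ is the limiting subdifferential. For a function $\varphi$ and $\mu>0$, the \emph{Moreau envelope} is
\[
\varphi_\mu(z):=\min_q\Big\{\varphi(q)+\frac1{2\mu}\|z-q\|^2\Big\},
\]
and $\prox_{\mu\varphi}(z)$ denotes the minimizer. A minimizer exists if $\varphi$ is Lipschitz, or convex and finite. It is unique if $\varphi$ is \emph{$\rho$-weakly convex}, meaning that $\varphi+\frac\rho2\|\cdot\|^2$ is convex, and $\mu\rho<1$. For convex $\varphi$, the map $\prox_{\mu\varphi}$ is nonexpansive, and $q=\prox_{\mu\varphi}(z)$ satisfies $(z-q)/\mu\in\partial\varphi(q)$.

\begin{lemma}[{Descent lemma \cite[Lemma~2.64]{BC}}]\label{l:descent}
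If $\varphi$ has an $L$-Lipschitz gradient, then $\varphi(z+h)\le\varphi(z)+\langle\nabla\varphi(z),h\rangle+\frac L2\|h\|^2$ for all $z$ and $h$.
\end{lemma}

\begin{lemma}\label{l:env}
Let $g$ be $L_g$-Lipschitz, let $q$ attain the minimum in $g_\mu(z)$, and put $v=(z-q)/\mu$. Then
\begin{enumerate}[(i)]
\item $g\le g_\nu+\frac\nu2L_g^2\le g_\mu+\frac\mu2L_g^2$ whenever $0<\nu\le\mu$;
\item $g_\mu(z+h)\le g_\mu(z)+\langle v,h\rangle+\frac1{2\mu}\|h\|^2$ for all $h$;
\item $v\in\partial g(q)$ and $\|v\|\le L_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $g_\mu(z)+\frac\mu2L_g^2=\min_e\{g(z-\mu e)+\frac\mu2(\|e\|^2+L_g^2)\}$. As functions of $\mu\ge0$, the first term in braces is $L_g\|e\|$-Lipschitz and the second has slope at least $L_g\|e\|$. Their sum is therefore nondecreasing, and it equals $g(z)$ at $\mu=0$.

(ii) Use $q$ as a trial point in $g_\mu(z+h)$ and expand the square.

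(iii) Using $q+h$ as a trial point in $g_\mu(z)$ gives $g(q+h)\ge g(q)+\langle v,h\rangle-\frac1{2\mu}\|h\|^2$, so $v\in\partial g(q)$. Taking $h=tv$ with $t\downarrow0$ gives $\|v\|\le L_g$.
\end{proof}

\section{Approximate stationary points}\label{sec:stat}

We use the stationarity measure and the hypotheses of \cite{LZLDP}.

\begin{definition}
For $\lambda>0$, let $G_\lambda(x,y):=\frac1\lambda\big(x-\prox_{\lambda f}(x-\lambda\nabla_xH(x,y))\big)$ and
\[
\mathcal R_\lambda(x,y):=\dist\big(-\nabla_yH(x,y),A^*\partial g(Ay)\big)+\|G_\lambda(x,y)\|.
\]
A point with $\mathcal R_\lambda(x,y)\le\varepsilon$ is called an \emph{$\varepsilon$-approximate stationary point} of \eqref{eq:P}.
\end{definition}

\begin{assumption}\label{a:H}
For all $x$ and $y$, the maps $\nabla_xH(\cdot,y)$, $\nabla_xH(x,\cdot)$ and $\nabla_yH(x,\cdot)$ are Lipschitz with constants $L_{11}$, $L_{12}$ and $L_{22}$, respectively.
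\end{assumption}

\begin{assumption}\label{a:g}
We have $\inf\cL>-\infty$, the operator $A$ is surjective, and $g$ is $L_g$-Lipschitz and $\rho$-weakly convex.
\end{assumption}

Write $A^\dagger:=A^*(AA^*)^{-1}$. Then $AA^\dagger=I$ and $\|A^\dagger\|=\sigma_{\min}(A)^{-1}$, where $\sigma_{\min}(A)$ is the smallest singular value of $A$. Set
\[
C:=(L_{12}+L_{22})L_g\,\sigma_{\min}(A)^{-1}.
\]
The algorithm evaluates its two search directions at different values of $y$, so we bound the residual directly in that form.

\begin{lemma}\label{l:res}
Under Assumptions~\ref{a:H} and \ref{a:g}, let $\mu\in(0,1/\rho)$, $v=(Ay-\prox_{\mu g}(Ay))/\mu$ and $\hat y=y-\mu A^\dagger v$. Then, for all $x$, $y'$ and $\lambda>0$,
\[
\mathcal R_\lambda(x,\hat y)\le C\mu+\|A^*v+\nabla_yH(x,y)\|+L_{12}\|y'-y\|+\|G_\lambda(x,y')\|.
\]
\end{lemma}

\begin{proof}
Since $A\hat y=\prox_{\mu g}(Ay)$, Lemma~\ref{l:env}(iii) gives $\|\hat y-y\|\le\mu L_g\sigma_{\min}(A)^{-1}$ and
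\[
\mathcal R_\lambda(x,\hat y)\le\|A^*v+\nabla_yH(x,\hat y)\|+\|G_\lambda(x,\hat y)\|.
\]
The map $G_\lambda(x,\cdot)$ is $L_{12}$-Lipschitz because $\prox_{\lambda f}$ is nonexpansive. Replacing $\hat y$ by $y$ in both terms on the right thus costs at most $C\mu$. Replacing $y$ by $y'$ in the second term then costs at most $L_{12}\|y'-y\|$.
\end{proof}

\section{The algorithm and its complexity analysis}\label{sec:alg}

Let $\cL_\mu(x,y):=f(x)+g_\mu(Ay)+H(x,y)$ and $L_k:=L_{22}+\|A\|^2\max\{\frac1{\mu_k},\frac{\rho}{1-\rho\mu_k}\}$. One of $\rho\mu_k$ and $1-\rho\mu_k$ is at most $\frac12$, so $L_k\ge L_0:=L_{22}+2\rho\|A\|^2$.

\begin{algorithm}[VsaPG \cite{LZLDP}]\label{algo}
Fix $(\bar x^1,\bar y^1)=(x^1,y^1)$, $\mu_1\in(0,1/\rho)$, $\gamma,\eta>0$, $\theta\in(0,1)$, $\beta\in(0,1]$, $\sigma\in(0,2/L_{11})$, and $\alpha\in(0,1)$ with
\[
\delta:=1-\alpha^2-\frac{L_{12}^2(1+\alpha)^2}{L_{11}L_0}>0.
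\]
For $k=1,2,\dots$, choose $\mu_{k+1}\in[\mu_k/2,\mu_k]$, $\alpha_k\in[-\alpha,\alpha]$, $\beta_k\in[\beta,1]$, $\sigma_k\in[\gamma k^{-\theta},\sigma]$ and $\tau_k\in[\eta k^{-\theta},1/L_k]$, and set
\begin{align*}
v^k&=\big(A\bar y^k-\prox_{\mu_kg}(A\bar y^k)\big)/\mu_k, & u^k&=A^*v^k+\nabla_yH(\bar x^k,\bar y^k),\\
y^{k+1}&=\bar y^k-\tau_ku^k, & \bar y^{k+1}&=y^{k+1}+\alpha_k(y^{k+1}-\bar y^k),\\
x^{k+1}&=\prox_{\sigma_kf}\big(\bar x^k-\sigma_k\nabla_xH(\bar x^k,\bar y^{k+1})\big), & \bar x^{k+1}&=(1-\beta_k)\bar x^k+\beta_kx^{k+1}.
\end{align*}
\end{algorithm}

In \cite{LZLDP}, the vector $v^k$ is written as $\nabla g_{\mu_k}(A\bar y^k)$; the two agree by \cite[Lemma~3.1]{BW}. With $w^k:=G_{\sigma_k}(\bar x^k,\bar y^{k+1})$ and $t_k:=(1+\alpha_k)\tau_k$, an iteration reads
\[
\bar y^{k+1}=\bar y^k-t_ku^k,\qquad x^{k+1}=\bar x^k-\sigma_kw^k,\qquad \bar x^{k+1}=\bar x^k-\beta_k\sigma_kw^k.
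\]
As in \cite{LZLDP}, the residual is measured at a corrected point:
\[
R_k:=\mathcal R_{\sigma_k}(\bar x^k,\hat y^k),\qquad \hat y^k:=\bar y^k-A^\dagger\big(A\bar y^k-\prox_{\mu_kg}(A\bar y^k)\big).
\]
We also keep the constants $\kappa:=\min\{\beta(2-L_{11}\sigma\beta),\,2-L_{11}\sigma\}$ and $M:=\min\{\delta\eta/2,\,\kappa\gamma/4\}$ of that paper.

Our analysis uses the shifted objectives $F_k:=\cL_{\mu_k}+\frac{\mu_k}2L_g^2$ and their values $V_k:=F_k(\bar x^k,\bar y^k)$. By Lemma~\ref{l:env}(i),
\begin{equation}\label{eq:nested}
\cL\le F_{k+1}\le F_k.
\end{equation}

\begin{lemma}\label{l:key}
Under Assumptions~\ref{a:H} and \ref{a:g}, we have $V_k\ge V_{k+1}\ge\inf\cL$ and
\[
R_k\le C\mu_k+\sqrt{2M^{-1}k^\theta(V_k-V_{k+1})}\qquad\text{for all }k\ge1.
\]
\end{lemma}

\begin{proof}
Adding Lemma~\ref{l:env}(ii) to the descent lemma for $H(\bar x^k,\cdot)$ gives, for $t\ge0$,
\begin{equation}\label{eq:y}
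F_k(\bar x^k,\bar y^k-tu^k)\le V_k-\tfrac t2(2-L_kt)\|u^k\|^2.
\end{equation}
Put $\xi=\nabla_xH(\bar x^k,\bar y^{k+1})$, so that $w^k-\xi\in\partial f(x^{k+1})$. For $0\le s\le\sigma_k$, convexity gives
$f(\bar x^k-sw^k)-f(\bar x^k)\le\frac{s}{\sigma_k}\big(f(x^{k+1})-f(\bar x^k)\big)\le s\langle\xi-w^k,w^k\rangle$.
Adding the descent lemma for $H(\cdot,\bar y^{k+1})$, we get
\begin{equation}\label{eq:x}
F_k(\bar x^k-sw^k,\bar y^{k+1})\le F_k(\bar x^k,\bar y^{k+1})-\tfrac s2(2-L_{11}s)\|w^k\|^2.
\end{equation}
Take $t=t_k$ and $s=\beta_k\sigma_k$. Then $t(2-L_kt)\ge(1-\alpha^2)\tau_k$ because $L_k\tau_k\le1$. Also $s(2-L_{11}s)\ge\kappa\sigma_k$, because the concave function $b\mapsto b(2-L_{11}\sigma b)$ has minimum $\kappa$ on $[\beta,1]$. Hence \eqref{eq:nested}--\eqref{eq:x} yield
\begin{equation}\label{eq:drop}
2(V_k-V_{k+1})\ge(1-\alpha^2)\tau_k\|u^k\|^2+\kappa\sigma_k\|w^k\|^2,
\end{equation}
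and the first claim follows. Next, Lemma~\ref{l:res} with $y'=\bar y^{k+1}$ gives
\begin{equation}\label{eq:res}
R_k\le C\mu_k+\|u^k\|+L_{12}t_k\|u^k\|+\|w^k\|.
\end{equation}
It remains to compare \eqref{eq:drop} with \eqref{eq:res}. As $\tau_k\le1/L_0$, the definition of $\delta$ gives $(1-\alpha^2)\tau_k\ge\delta\tau_k+L_{11}^{-1}(L_{12}t_k)^2$. Moreover, $\delta\tau_k\ge2Mk^{-\theta}$ and $L_{11}^{-1}\ge\sigma(2-L_{11}\sigma)\ge\kappa\sigma_k\ge4Mk^{-\theta}$. Therefore
\begin{align*}
2M^{-1}k^\theta(V_k-V_{k+1})&\ge2\|u^k\|^2+4\big(L_{12}t_k\|u^k\|\big)^2+4\|w^k\|^2\\
&\ge\big(\|u^k\|+L_{12}t_k\|u^k\|+\|w^k\|\big)^2
\end{align*}
by the Cauchy--Schwarz inequality, since $\frac12+\frac14+\frac14=1$.
\end{proof}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:H} and \ref{a:g} hold, and run Algorithm~\ref{algo} with $\mu_k=\mu_1k^{-p}$, where $p=\min\{\theta,\frac{1-\theta}2\}$. Put
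\[
\cL^*:=\liminf_{k\to\infty}\cL_{\mu_k}(\bar x^k,\bar y^k),\qquad
\Delta:=\cL_{\mu_1}(\bar x^1,\bar y^1)-\cL^*+\mu_1L_g^2,\qquad
\Theta:=\sqrt{\frac{2\Delta}{M\ln2}}.
\]
Then $\Theta$ is finite, and
\begin{enumerate}[(i)]
\item $\min_{1\le j\le k}R_j\le\big(\Theta+\frac32C\mu_1\big)k^{-p}$ for every $k\ge1$;
\item $\min_{1\le j\le k}R_j\le(\Theta+C\mu_1)k^{-p}$ for all sufficiently large $k$.
\end{enumerate}
In particular, an $\varepsilon$-approximate stationary point is found within $\mathcal O(\varepsilon^{-1/p})$ iterations, which is $\mathcal O(\varepsilon^{-3})$ for $\theta=\frac13$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:key}, $V_k$ decreases to a finite limit, which is $\cL^*$ because $\mu_k\to0$. The drops $V_j-V_{j+1}$ are thus nonnegative, with sum $V_1-\cL^*\le\Delta$.

(i) The interval $(0.3k,k]$ contains at least $0.7k>k\ln2$ integers, so one of them, $j$, has $V_j-V_{j+1}\le\Delta/(k\ln2)$. By Lemma~\ref{l:key},
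\[
R_j\le\Theta k^{-\frac{1-\theta}2}+C\mu_j.
\]
Since $p\le\frac13$, we have $\mu_j\le(10/3)^{1/3}\mu_k\le\frac32\mu_k$, and (i) follows.

(ii) If $L_g=0$, then $C=0$ and (i) applies. Otherwise $\Theta>0$, and we can fix $c\in(0,1)$ with $c^{-p}C\mu_1<\Theta+C\mu_1$. The sum of the drops over $j\in(ck,k]$ tends to $0$, so the smallest of them is $o(1/k)$. At that index, Lemma~\ref{l:key} gives $R_j\le(c^{-p}C\mu_1+o(1))k^{-p}$.
\end{proof}

\begin{remark}[The constant $\cL^*$]
In \cite{LZLDP}, $\cL^*$ is defined along $(x^k,y^k)$ rather than $(\bar x^k,\bar y^k)$. This cannot decrease $\Theta$, so Theorem~\ref{t:main} also holds with that definition. Indeed, the function $D:=F_k(\cdot,y^{k+1})-F_k(\cdot,\bar y^{k+1})$ has a gradient of norm at most $L_{12}\tau_k\|u^k\|$. Hence $D(x^{k+1})\le D(\bar x^k)+e_k$, where $e_k:=L_{12}\tau_k\sigma_k\|u^k\|\|w^k\|$. Adding \eqref{eq:x} with $s=\sigma_k$, and then using \eqref{eq:y} with $t=\tau_k$, we get
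\[
\cL_{\mu_{k+1}}(x^{k+1},y^{k+1})\le F_k(x^{k+1},y^{k+1})\le F_k(\bar x^k,y^{k+1})+e_k\le V_k+e_k.
\]
The step sizes are bounded, so $e_k\to0$ by \eqref{eq:drop}. Thus $\inf\cL\le\liminf_k\cL_{\mu_k}(x^k,y^k)\le\cL^*$, the first inequality coming from \eqref{eq:nested}.
\end{remark}

\begin{remark}[Unused hypotheses]\label{r:general}
The rate requires neither weak convexity nor $\delta>0$. Let $g$ be merely Lipschitz, let $\prox_{\mu_kg}$ select any minimizer, and take any $\alpha\in(0,1)$, any $\mu_1>0$, and $L_k=L_{22}+\|A\|^2/\mu_k$. The proofs of \eqref{eq:drop} and \eqref{eq:res} are unchanged, and $t_k\le2\mu_1\|A\|^{-2}$. The Cauchy--Schwarz inequality then gives Lemma~\ref{l:key}, and hence Theorem~\ref{t:main}, with
\[
M^{-1}=\frac{(1+2L_{12}\mu_1\|A\|^{-2})^2}{(1-\alpha^2)\eta}+\frac1{\kappa\gamma}.
\]
For a single-block method with $\mathcal O(\varepsilon^{-3})$ complexity and no weak convexity assumption, see \cite{ZMPT}.
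\end{remark}

\section{A counterexample}\label{sec:ex}

We now show that Theorem~\ref{t:main}(ii) cannot be extended to every $k$.

\begin{example}\label{ex}
Let $n=m=d=1$, $\theta=\frac13$, $\mu_k=\frac12k^{-1/3}$ and $a:=\mu_{511}-\mu_{512}\in(0,1)$. Take
\[
f=0,\qquad Ay=ay,\qquad g(z)=|z+1|,\qquad H(x,y)=\cos x+\tfrac12y^2-ay.
\]
Then $\cL\ge0$, and the assumptions hold with $L_{11}=L_{22}=L_g=\rho=1$ and $L_{12}=0$. Thus $C=1/a$ and $L_k\le3k^{1/3}$. The parameters
\[
\alpha=\tfrac12,\qquad\alpha_k=0,\qquad\beta=\beta_k=\gamma=\sigma=\sigma_k=1,\qquad\eta=\tfrac13,\qquad\tau_k=1/L_k
\]
are admissible and give $M=\frac18$. The barred and unbarred iterates coincide.

Start from $y^1=0$. Since $\prox_{\mu_jg}(0)=-\mu_j$, induction gives $v^j=1$, $u^j=0$ and $y^j=0$ for all $j$. Hence $\hat y^j=-\mu_j/a$, and
\[
x^{j+1}=x^j+\sin x^j,\qquad R_j=|\sin x^j|+\mu_j/a.
\]
The map $x\mapsto x+\sin x$ is onto $\R$, so we can choose $x^1$ with $x^{512}=\pi/2$. Then $R_{512}=1+C\mu_{512}$, and $R_j\ge\mu_{511}/a=1+C\mu_{512}$ for $j<512$. On the other hand, $\cL_{\mu_1}(x^1,0)\le2$ and $\cL^*\ge0$, so $\Delta\le\frac52$ and $\Theta^2\le40/\ln2<64$. Consequently,
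\[
\min_{1\le j\le512}R_j=1+C\mu_{512}>\frac\Theta8+C\mu_{512}=(\Theta+C\mu_1)\,512^{-1/3}.
\]
So \eqref{eq:claim} fails at $k=512$. It also fails with the printed factor $L_{12}+L_{12}$, which is zero here.
\end{example}

\section{Conclusion}

The complexity of VsaPG follows from one monotone sequence whose drops control the residual of the original problem. The argument gives every rate in \cite[Theorem~4.1]{LZLDP} under the same hypotheses. The explicit bound stated there holds for large $k$, and it holds for all $k$ once its smoothing term is multiplied by $3/2$.

\end{document}
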